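# Half-integral multiflows for two-dimensional tight spans: a short proof of bounded fractionality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hirai proved that if the tight span of a terminal weight μ has dimension at most 2, then the μ-weighted maximum multiflow problem has a 1/12-integral optimal solution in every Eulerian graph. We give a shorter proof, which yields a half-integral optimal solution under the same hypotheses. For such μ and arbitrary integer capacities, a quarter-integral optimal solution follows. Like the original proof, ours starts from the duality theory of folder complexes. The new step attaches auxiliary terminals to the two halves of a split node, so that only half-integral capacities are ever created.

## 1 Introduction

Let $G=(V,E)$ be an undirected graph with capacity $c:E\to\mathbf Z_+$, let $S\subseteq V$ be a set of terminals, and let $\mu:\binom S2\to\mathbf Z_+$. A *multiflow* gives a weight $\lambda(P)\ge0$ to each path $P$ between distinct terminals $s_P,t_P$, so that the paths through an edge $e$ weigh at most $c(e)$ in total. We study the following problem.

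**μ-MFP:** Maximize $\sum_P\mu(s_P,t_P)\lambda(P)$ over all multiflows.

The *fractionality* $\operatorname{frac}(\mu)$ is the least $k$ such that μ-MFP always has an optimal solution with $k\lambda$ integral, and is $+\infty$ if there is no such $k$. It is governed by the *tight span*
$$T_\mu=\{p\in\mathbf R^S\mid p(s)=\max_{t\in S}(\mu(s,t)-p(t))\ \text{ for all } s\in S\},$$
where $\mu(s,s)=0$. If $\dim T_\mu\ge3$, then $\operatorname{frac}(\mu)=+\infty$ [3, 9]. A 0-1 weight is the same thing as a commodity graph, and then $\dim T_\mu\le2$ is Karzanov's *property P* [7, 3]. Karzanov [8] conjectured that commodity graphs with property P have finite fractionality, and in fact fractionality 1, 2 or 4. Hirai extended the conjecture to weights and proved finiteness.

**Theorem 1.1** ([6, Theorem 1.5]). *If $\dim T_\mu\le2$, then μ-MFP has a $1/12$-integral optimal multiflow in every Eulerian graph.*

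We give a shorter proof of a stronger statement.

**Theorem 1.2.** *If $\dim T_\mu\le2$, then μ-MFP has a half-integral optimal multiflow in every Eulerian graph.*

Doubling the capacities makes any graph Eulerian, so we obtain the conjectured upper bound.

**Corollary 1.3.** *If $\dim T_\mu\le2$, then μ-MFP has a quarter-integral optimal multiflow for all integer capacities. In particular, commodity graphs with property P have fractionality at most 4.*

The proof in [6] splits a node in two, joins the halves by an edge of least possible capacity, and updates an optimal dual solution. This capacity can be $2/3$. The parity needed in later steps is then lost, and capacities such as $5/6$ and $8/9$ must be considered. Controlling them takes the case analysis and the uncrossing lemma of [6, Sections 5.2–5.3]. We instead leave the halves unjoined and give each of them two auxiliary terminals of capacity $1/2$, which we call an *anchor*. We solve the new instance by induction and pair up the four paths that end at the anchors.

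The following parts are due to earlier work. The splitting scheme, the use of the 2-subdivision, and the parity invariant come from [5, 6]. The lemmas of Section 4 are versions of [6, Proposition 3.2, Lemma 4.4, Theorem 4.3, claim (A)], and Lemma 5.1 without anchors corresponds to [6, claim (B)]. Lemma 4.6 is also close to the $K_{2,r}$ theorem of Karzanov and Manoussakis [10]. We prove all of these statements here. Auxiliary terminals are used for a different purpose in [6, Section 7.4].

According to [11, Section II-E], Li and Liu have recently proved Karzanov's half-integrality conjecture for the multiflow *feasibility* problem. We have not seen their paper and know neither its method nor its full scope, so we claim no priority for the constant $1/2$. We do not treat the algorithmic results of [6] or its extensions to terminals of odd degree.

**Organization.** Section 2 states the facts from [4] on which the proof rests. They concern only the dual problem and its geometry. Section 3 derives Theorem 1.2 from three claims. Section 4 analyzes a node with four edges, and Section 5 proves the claims.

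**Notation.** The *degree* of a node is the total capacity of its edges. A graph is *Eulerian* if its capacities are integers and all degrees are even. A *unit edge* has capacity 1. Parallel edges are allowed, while loops and isolated nodes are discarded.

## 2 Basics on folder complexes and duality

### 2.1 Folder complexes

A *folder* is a square, or a union of isosceles right triangles with a common hypotenuse. Sides of squares and short sides of triangles are *legs*, and all legs have the same length. An *F-complex* $\mathcal K$ [1, 4] is a simply connected complex of folders and legs such that:

- two folders meet in at most one leg or one vertex;
- no three folders pairwise share three distinct legs with a common end.

Our complexes are finite. Let $d$ be the path metric given by the $\ell_1$-metric on each cell, with legs parallel to the axes. The complex is *orientable* if its edges can be oriented so that each folder has a source and a sink, with every edge of the folder leaving the source or entering the sink. A connected subcomplex $R$ is *normal* if:

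- with each leg, it contains all cells containing that leg;
- it never meets the union of two triangles sharing a leg and a right angle in exactly their two hypotenuses.

We scale legs to length 2. If a folder is a single triangle, we add a second one. This preserves distances, orientability and normality. Thus a folder has at least two legs at each of its vertices.

A *face* is a vertex, a leg or a folder, with *rank* $r=0,1,2$ respectively. Faces are ordered by inclusion. In expressions such as $d(u,v)$ and $u\in R$, a face stands for its center; the center of a union of triangles is the midpoint of the hypotenuse.

The 2-subdivision $\mathcal K^2$ is an orientable F-complex whose vertices are the faces of $\mathcal K$. Its legs form the Hasse diagram $\Gamma$ of the face order. Its folders are the intervals $[p,l]$ from a vertex $p$ to a folder $l$. Normal sets of $\mathcal K$ and single faces are normal in $\mathcal K^2$, and distances between normal sets of $\mathcal K^2$ are graph distances in $\Gamma$ [4].

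For a vertex $p$, let $L_p=\{u\mid u\ge p\}$. Any two faces of $L_p$ have a meet $\wedge$. We will often use the following fact.

**(2.1)** *Let $l,g,g'\in L_p$ with $l$ a folder. If $g\wedge l$ and $g'\wedge l$ are distinct legs, then $g\wedge g'=p$.*

Indeed, otherwise $l,g,g'$ would be three folders pairwise sharing three distinct legs at $p$.

### 2.2 Duality and gates

Maps into the set of faces are ordered pointwise.

**Theorem 2.1** ([4, Theorems 4.5, 2.1 and 4.1]).

1. *If $\dim T_\mu\le2$, then, up to scaling, $\mu(s,t)=d(R_s,R_t)$ for normal sets $R_s$ $(s\in S)$ of an orientable F-complex.*
2. *For normal sets $R_s$ of an orientable F-complex, the maximum value of a multiflow for the weight $d(R_s,R_t)$ equals the minimum of $\sum_{xy\in E}c(xy)d(\rho(x),\rho(y))$. The minimum is over maps $\rho$ from nodes to vertices of the complex with $\rho(s)\in R_s$ for $s\in S$.*
3. *If the complex in (2) is $\mathcal K^2$ and $\rho$ is not a minimizer, then some such map $\rho'$ with $\rho'\ge\rho$ or $\rho'\le\rho$ has a smaller value.*

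**Lemma 2.2** ([4, Lemmas 3.6, 3.8 and 3.9]). *Let $p$ be a vertex of $\mathcal K$, and let $R,R'$ be normal in $\mathcal K^2$ with $p\notin R$. There is a unique face $g\in L_p$ nearest to $R$, called the gate of $R$ at $p$. The equality $d(R,R')=d(R,p)+d(p,R')$ holds if and only if:*

1. *$g\wedge g'=p$, in the case where $p\notin R'$ and $g'$ is the gate of $R'$;*
2. *$g\notin R'$, in the case where $p\in R'$.*

We define the gate of $\{p\}$ to be $p$. Criterion (1) remains true with this convention. If $R$ has gate $g$, then
$$d(R,u)-d(R,p)=r(u)-2r(u\wedge g)\qquad(u\in L_p).\tag{2.2}$$
To see this, assume $p\notin R$. Some leg at $p$ is closer to $R$ than $p$ is, and by (1) it lies below $g$. By its uniqueness, $g$ then lies on a shortest path from $p$ to $R$. This gives (2.2) for $u\le g$, and (1) gives it for $u\wedge g=p$. Any remaining $u$ is a folder with one leg of value $-1$ and another of value $+1$, so its value is 0.

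In particular, $d(u,v)=r(u)+r(v)-2r(u\wedge v)$ on $L_p$. Applying (2.2) with $\mathcal K^2$ in place of $\mathcal K$ gives:

**(2.3)** *If several neighbors of $u$ in $\Gamma$ are closer than $u$ to a normal set, then all these neighbors lie with $u$ in one interval $[p,l]$.*

### 2.3 Networks and optimality criteria

Fix $\mathcal K$. A *network* $N$ is a graph with nonnegative rational capacities, consisting of *inner nodes* and *terminals*. Each inner node $x$ has a *base* $o(x)$, which is a vertex of $\mathcal K$. Each terminal $s$ has a normal set $R_s$ of $\mathcal K$ and exactly one edge, which joins it to an inner node.

A *potential* $\rho$ puts each inner node $x$ at a face $\rho(x)\ge o(x)$. It gives an edge $xy$ the length $d^\rho(xy)=d(\rho(x),\rho(y))$, and a terminal edge $xs$ the length $d(\rho(x),R_s)$. Set
$$F_N(\rho)=\sum_e c(e)\,\bigl(d^\rho(e)-d^o(e)\bigr).$$
We call $N$ *feasible* if $F_N\ge0$. A potential of a feasible network is *tight* if $F_N(\rho)=0$.

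A walk between terminals $s,t$ is *$\rho$-geodesic* if its $d^\rho$-length is $d(R_s,R_t)$. A *routing* is a family of $o$-geodesic walks with positive weights $\lambda$ that obeys the capacities and saturates every edge with $d^o(e)>0$. Closed subwalks have $d^o$-length zero. Removing them gives a *simple* routing, that is, one consisting of paths.

**Lemma 2.3.** *A network is feasible if and only if it has a routing, and a simple routing is an optimal multiflow. If $\rho$ is tight, then every routing consists of $\rho$-geodesic walks and saturates every edge with $d^\rho(e)>0$.*

*Proof.* A routing has value $\sum_e c(e)d^o(e)$, so it is optimal by Theorem 2.1(2). If it puts flow $f(e)$ on $e$, then
$$F_N(\rho)=\sum_e(c(e)-f(e))\,d^\rho(e)+\sum_P\lambda(P)\bigl(d^\rho(P)-d(R_{s_P},R_{t_P})\bigr).$$
All terms are nonnegative, which gives feasibility and the last assertion. Conversely, if $N$ is feasible, then $o$ is a minimizer by Theorem 2.1(3). An optimal multiflow then has value $\sum_e c(e)d^o(e)$, which forces it to be a routing. □

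**Lemma 2.4.** *Let $\rho\le\sigma$ be potentials of any network $N$. If $\sigma$ minimizes $F_N$ over the potentials $\ge\rho$ that are comparable with $\sigma$, then it minimizes $F_N$ over all potentials $\ge\rho$.*

*Proof.* We first show that a shortest path in $\Gamma$ between faces $u,v\ge b$ stays above $b$. Take a vertex $p\le b$, and let $w$ follow $u$ on the path. It suffices to show $w\ge u\wedge v$, so assume $w<u$. Then $u\not\le v$, and $u\wedge v<u$ also lies on a shortest path to $v$.

- If $u$ is a leg, then $w=p$ by (2.3).
- If $u$ is a folder and $u\wedge v=p$, then at least two legs of $u$ at $p$ are closer to $v$. So $w\in[p,u]$ by (2.3).
- If $u\wedge v$ is a leg, then $w=u\wedge v$, since two folders share at most one leg.

Now suppose $\sigma'\ge\rho$ and $F_N(\sigma')<F_N(\sigma)$. Join each inner node $x$ to two new terminals with sets $\{\sigma(x)\}$ and $\{\sigma'(x)\}$, by edges of one very large capacity. In this graph $\sigma'$ is still cheaper than $\sigma$. So Theorem 2.1(3) gives a cheaper map $\sigma''$ comparable with $\sigma$. The large capacities force each $\sigma''(x)$ onto a shortest path from $\sigma(x)$ to $\sigma'(x)$. Thus $\sigma''\ge\rho$ and $F_N(\sigma'')<F_N(\sigma)$, a contradiction. □

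## 3 Proof outline

We say that $N$ *reduces to* a feasible network $N'$ if every half-integral routing of $N'$ yields one of $N$.

### 3.1 Forks

Let $N$ be feasible, and let $z$ be a node with exactly four edges, all of them unit edges. A *fork* $\tau$ at $z$ is one of the three partitions of these edges into two pairs. *Splitting* $\tau$ replaces $z$ by two nodes $x,y$ with base $o(z)$, each of which receives one pair. Call the result $N^\tau$, and write $F^\tau=F_{N^\tau}$. The *pair* of a potential $\sigma$ of $N^\tau$ is $(u,v)=(\sigma(x),\sigma(y))$. Potentials of $N$ are regarded as potentials with $u=v$.

Let $N^\tau_\beta$ be $N^\tau$ with an added edge $xy$ of capacity $\beta$. Let $\beta(\tau)\le2$ be the least $\beta\ge0$ for which it is feasible. For $\beta\ge\beta(\tau)$, merging $x$ and $y$ shows that $N$ reduces to $N^\tau_\beta$, and tight potentials stay tight.

- The fork is *splittable* if $\beta(\tau)=0$.
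- A *witness* is a potential $\sigma$ with $u\ne v$ and $F^\tau(\sigma)=-\beta(\tau)d(u,v)$.
- A potential $\sigma$ *blocks* $\tau$ if $F^\tau(\sigma)\le-2$, $d(u,v)=2$, and $u,v$ have a common upper bound.

A blocked fork has $\beta(\tau)\ge1$.

### 3.2 Regular terminals and parity

A terminal $s$ attached to $x$ is *regular* if $o(x)\notin R_s$ or $R_s=\{o(x)\}$. A network is *regular* if all its terminals are. If an $o$-geodesic walk from a regular terminal $s$ visits a node with base $p$, then $p\notin R_s$ or $R_s=\{p\}$. So $R_s$ has a gate at $p$. When $p$ is understood, we denote this gate by $g_s$ and write $\delta_s(u)=d(R_s,u)-d(R_s,p)$.

Consider an $s$–$t$ walk of a routing in a regular network, passing through a node $z$ with base $p$. Lemmas 2.2 and 2.3 give
$$g_s\wedge g_t=p,\qquad \delta_s(\rho(z))+\delta_t(\rho(z))=0\quad\text{for every tight }\rho.\tag{3.1}$$

A regular network is *balanced at $\rho$* if:

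- all capacities are half-integers and all inner degrees are integers;
- every inner node that $\rho$ does not put at a folder has two or four edges, all of them unit edges.

It is then balanced at every $\sigma\ge\rho$, and it stays balanced under splitting.

By (2.2) and the bipartiteness of $\Gamma$, in a regular network $d^\sigma(e)-d^o(e)$ has the parity of the sum of the ranks $r(\sigma(x))$ over the inner ends $x$ of $e$. Also, nodes at folders cannot move upward. Hence:

**(3.2)** *The first condition makes $F_N$ integer-valued. If $N$ is balanced at $\rho$, then $F_N(\sigma)-F_N(\rho)$ is even for all $\sigma\ge\rho$.*

### 3.3 Degree reduction

An edge of integer capacity can be replaced by parallel unit edges, copying its terminal if it has one. A node $z$ with an even number $n>4$ of unit edges $e_1,\dots,e_n$ can then be replaced by nodes with two or four unit edges, by the following standard construction (cf. [2]).

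Create a node $z_{ij}=z_{ji}$ for each pair $i\ne j$. Prolong each $e_i$ to a path of unit edges through the nodes $z_{ij}$ $(j\ne i)$. Join the far ends of these $n$ paths in pairs by unit edges. The new nodes inherit the base and the potential of $z$.

Flow from $e_i$ to $e_j$ can be sent through $z_{ij}$, and merging the new nodes restores $z$. So this is a reduction, and it preserves tight potentials.

### 3.4 Three claims

Call $(N,\rho)$ *good* if $N$ is feasible and balanced at the tight potential $\rho$. A node is *active* if it has four edges and is not at a folder.

**(I)** *A feasible network with integer capacities, even inner degrees, and even capacities on all terminal edges reduces to the network of a good pair.*

**(II)** *Suppose a good pair has an active node at a leg, or an active node at a vertex with an unblocked fork. Then it reduces to a good pair with fewer active nodes.*

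**(III)** *If $(N,\rho)$ is good and all forks at active nodes are blocked, then $N$ has a half-integral routing.*

*Proof of Theorem 1.2, assuming (I), (II) and (III).* Take $\mathcal K$ and the sets $R_s$ from Theorem 2.1(1). Regard all nodes of $G$ as inner nodes. To each $s\in S$ attach a new terminal with set $R_s$, by an edge whose capacity is the degree of $s$. This does not change the multiflow problem.

Define the bases by a minimizer in Theorem 2.1(2) for $\mathcal K$. The resulting network satisfies the hypotheses of (I). Apply (I), then (II) as long as possible, and finally (III). We obtain a half-integral simple routing, which is optimal by Lemma 2.3. □

## 4 Analysis of forks by multiflows

Throughout this section $N$ is feasible and regular, and $z$ has base $p$ and four unit edges $e_1,\dots,e_4$. We consider routings whose walks visit $z$ at most once. Let $f_{ij}$ be the weight of the walks that pass $z$ along $e_i$ and $e_j$; we call these $ij$-walks. Forks are written as $12|34$, and so on.

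### 4.1 Exchanging walks

A walk *crosses* $\tau$ if it uses one edge from each pair. Write $s$ for its end on the side of $x$, and $t$ for its other end. The *load* of $\tau$ is the total weight of the crossing walks.

In $N^\tau$, the two pieces of a crossing walk have total $d^\sigma$-length at least $d(R_s,u)+d(v,R_t)$. Summing over all walks gives
$$F^\tau(\sigma)\ \ge\sum_{P\text{ crossing}}\lambda(P)\bigl(\delta_s(u)+\delta_t(v)\bigr).\tag{4.1}$$
Since $\delta_s(u)+\delta_t(v)\ge-d(u,v)$, the load is at least $\beta(\tau)$.

Call $(u,v)$ *diagonal* if $u\wedge v=p$ and either one of $u,v$ is a folder, or both are legs of one folder. The pair of a blocking potential is diagonal. A crossing walk is *aligned* with a diagonal pair if $g_s\ge u$ and $g_t\ge v$. By (2.2), $\delta_s(u)+\delta_t(v)+d(u,v)$ is a nonnegative even integer, and it is zero exactly for aligned walks.

**Lemma 4.1.** *If an $s$–$t$ walk and an $s'$–$t'$ walk are aligned with the same diagonal pair, then exchanging their parts after $z$ gives two aligned $o$-geodesic walks.*

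*Proof.* By Lemma 2.2 and symmetry, it suffices to show $g_s\wedge g_{t'}=p$. If $u$ is a folder, then $g_s=g_{s'}$ and (3.1) applies. The case where $v$ is a folder is similar. If $u,v$ are legs of a folder $l$, then (3.1) gives $g_s\wedge l=u$ and $g_{t'}\wedge l=v$. Now use (2.1). □

**Lemma 4.2.** *If $\tau$ has a witness with a diagonal pair, then $\beta(\tau')\le2-\beta(\tau)$ for both other forks $\tau'$ at $z$.*

*Proof.* Let $\tau=12|34$ and $\tau'=13|24$. Take a simple routing of $N^\tau_{\beta(\tau)}$, merge $x$ and $y$, and remove closed subwalks. Each crossing path comes from a path that visits $x$ and then $y$. Since the witness is tight, each crossing path is aligned.

Exchange 14-walks with 23-walks until one kind is exhausted. By symmetry assume $f_{23}=0$. The load of $\tau'$ is now
$$f_{12}+f_{14}+f_{34}\le(1-f_{13})+(1-f_{14}-f_{24})\le2-\beta(\tau).\qquad\square$$

**Lemma 4.3.** *Suppose all three forks at $z$ are blocked, and fix a blocking potential for each. In any simple routing, after renumbering the edges, $f_{12}=f_{13}=f_{23}=1/2$. Moreover, every walk crossing a fork is aligned with the blocking pair of that fork.*

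*Proof.* By (4.1), in every routing the aligned walks of each fork weigh at least 1. The fork that pairs $e_i$ with $e_j$ has load at most $2-2f_{ij}$. Therefore $f_{ij}\le1/2$. If equality holds, then $e_i,e_j$ are saturated and all walks crossing that fork are aligned.

We may assume that $e_1$ and $e_3$ each carry weight at least $1/2$ of the aligned walks of $12|34$. Exchanges then give $f_{13}=1/2$. Now $e_1$ carries weight $1/2$ of the aligned walks of $13|24$. One of $e_2,e_4$, say $e_2$, carries at least as much. Further exchanges give $f_{12}=1/2$ without changing $f_{13}$.

The edges $e_1,e_2,e_3$ are saturated, so $f_{14}=0$ and $f_{24}=f_{34}=1/2-f_{23}=:\varepsilon$. Exchange weight $\varepsilon$ of the 13-walks with the 24-walks across $12|34$. Likewise exchange weight $\varepsilon$ of the 12-walks with the 34-walks across $13|24$. This gives $f_{23}=1/2+\varepsilon$, so $\varepsilon=0$.

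Thus the four edges carry flows $1,1,1,0$. Exchanges do not alter edge flows, so the same holds in the given routing. Both assertions follow. □

### 4.2 Nodes at vertices, folders and legs

**Lemma 4.4.** *Let $\rho$ be tight with $\rho(z)=p$, and let $\beta(\tau)>0$. Then $\tau$ has a witness $\ge\rho$. If moreover $\sigma\ge\rho$ is tight and $\sigma(z)$ is a folder, then $\tau$ has a witness between $\rho$ and $\sigma$.*

*Proof.* Take the least $\beta\ge0$ such that $F^\tau+\beta d(u,v)\ge0$ on the stated range. Potentials below $\rho$ have $u=v$, and in the second case so do potentials above $\sigma$. They satisfy the inequality because $N$ is feasible. Lemma 2.4, applied first at $\sigma$ in the second case and then at $\rho$, shows that $N^\tau_\beta$ is feasible. Hence $\beta=\beta(\tau)$, and the range contains a witness. □

**Lemma 4.5.** *Let $(N,\rho)$ be good and $\rho(z)=p$. Either some unblocked fork at $z$ has $\beta\le1$, or all three forks are blocked and have $\beta=1$.*

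*Proof.* The three loads sum to at most 4, so the smallest $\beta(\tau)$ is at most $4/3$. Suppose it exceeds 1. For a witness $\ge\rho$, the number $\beta(\tau)d(u,v)$ is even by (3.2), and $d(u,v)\le4$. This forces $d(u,v)=3$. The pair is then diagonal, and Lemma 4.2 gives a fork with $\beta<1$, a contradiction.

So $\beta(\tau)\le1$. If $\tau$ is blocked, then $\beta(\tau)=1$ and the blocking potential is a witness. By Lemma 4.2, all three forks then have $\beta\le1$. □

**Lemma 4.6.** *Let $(N,\rho)$ be good and $\rho(z)=p$. If some tight $\sigma\ge\rho$ puts $z$ at a folder $l$, then $z$ has a splittable fork.*

*Proof.* Suppose not. A fork with $\beta\le1$ has a witness between $\rho$ and $\sigma$. For this witness $u,v\le l$, so $d(u,v)\le2$. Since $\beta d(u,v)$ is even and positive, the witness blocks the fork. By Lemma 4.5, all three forks are blocked by potentials with $u,v\le l$.

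Take a simple routing and apply Lemma 4.3. For $i\le3$, let $(u_i,v_i)$ be the blocking pair of the fork that pairs $e_i$ with $e_4$, with $u_i$ on the side of $e_i$. For distinct $i,j\le3$, take an $ij$-walk with end $s$ beyond $e_i$ and end $t$ beyond $e_j$. Then $g_s\ge u_i,v_j$ and $g_t\ge v_i,u_j$. By (3.1) for $\sigma$,
$$r(g_s\wedge l)+r(g_t\wedge l)=2=r(u_i)+r(v_i)=r(v_j)+r(u_j).$$
Hence $u_i=g_s\wedge l=v_j$. This gives $u_1=v_2=u_3=v_1$, a contradiction. □

**Lemma 4.7.** *Suppose the capacities are half-integers and the inner degrees are integers. If a tight $\sigma$ puts $z$ at a leg $q$, then some fork $\tau$ at $z$ has $F^\tau\ge0$ on all potentials $\le\sigma$.*

*Proof.* Take a simple routing. Let $\varphi_i=\sum\lambda(P)\delta_s(q)$, where the sum is over the paths through $e_i$ and $s$ is the end beyond $e_i$. Then $|\varphi_i|\le1$, and $\sum_i\varphi_i=0$ by (3.1).

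A potential $\le\sigma$ has $u,v\in\{p,q\}$, and $F^\tau\ge0$ if $u=v$. Otherwise (4.1) and (3.1) give $F^\tau\ge-|\varphi_1+\varphi_k|$, where $\tau$ pairs $e_1$ with $e_k$.

Every signed sum $\sum_{k=2}^4\pm(\varphi_1+\varphi_k)$ equals $\pm2\varphi_i$ for some $i$. So $|\varphi_1+\varphi_k|\le2/3$ for some $k$. Since $F^\tau$ is integer-valued by (3.2), this fork is as required. □

## 5 Proof of (I), (II) and (III)

For a leg $a$ at a vertex $p$, let $\bar a$ be its other end. For $a=p$, let $\bar a=p$. In both cases $\{\bar a\}$ has gate $a$ at $p$.

### 5.1 Proof of (I)

We make the terminals regular one at a time. We maintain integer capacities and a tight potential $\rho$, initially $o$, such that inner nodes not at folders have even degree and irregular terminal edges have even capacity. As in (3.2), $F_N$ is then even above $\rho$, and it remains so if an irregular terminal is deleted.

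Take an irregular terminal with set $R$, attached to $x$, and let $p=o(x)\in R$. By normality, a folder outside $R$ has no leg in $R$. Hence $d(u,R)=r(u)$ for $u\in L_p\setminus R$.

**Lowering the capacity.** Lower the capacity of the terminal edge to the least value $\beta$ that keeps $N$ feasible. This is a reduction, since the edge has $d^o$-length zero, and $\rho$ stays tight. If $\beta=0$, delete the terminal.

Otherwise there is a tight $\sigma$ comparable with $\rho$ such that $w:=\sigma(x)\notin R$. If $\rho(x)\notin R$, then the capacity has not changed and we take $\sigma=\rho$. If $\rho(x)\in R$, then $\sigma$ exists by Lemma 2.4 and the minimality of $\beta$. In this case $\beta\,r(w)=-F'(\sigma)$, where $F'$ is computed without the terminal. There are two possibilities.

- If $\sigma\le\rho$, then $w$ is a leg and $\rho(x)$ is a folder. So $\beta$ is an integer.
- If $\sigma\ge\rho$, then $\beta\,r(w)$ is even. So $\beta$ is an integer, and it is even unless $w$ is a folder. Replace $\rho$ by $\sigma$.

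**Replacing the set.** If $w$ is a leg and some folder $l>w$ lies in $R$, then $l$ is unique by (2.3). In this case let $a\ne w$ be a leg of $l$ at $p$. Otherwise let $a=p$. For every $u\in L_p$ comparable with $w$ we then have
$$d(u,R)=r(u)-2r(u\wedge a).\tag{5.1}$$
Replace $R$ by $\{\bar a\}$, which makes the terminal regular. By (2.2) and (5.1), $F_N$ is unchanged on potentials comparable with $\sigma$. So the new network is feasible by Lemma 2.4, and $\rho$ and $\sigma$ are tight.

In a simple routing of the new network, consider a path from this terminal to $t$. It is geodesic for $o$ and for $\sigma$, so $\delta_t(w)=-r(w)$. Hence $p\notin R_t$, $g_t\ge w$ and $g_t\wedge a=p$. By (5.1), $g_t\notin R$. By Lemma 2.2(2), the path is $o$-geodesic in the old network too. Thus the replacement is a reduction.

When all terminals are regular, the degree reduction of Section 3.3 gives a good pair. □

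### 5.2 Anchors

Let $x$ have base $p$, and let $a$ be $p$ or a leg at $p$. To attach the *anchor* $a$ at $x$ is to join $x$ to two new terminals, with sets $\{p\}$ and $\{\bar a\}$, by edges of capacity $1/2$. By (2.2), this adds to $F_N(\sigma)$ the *cost*
$$r(\sigma(x))-r(\sigma(x)\wedge a).$$
The cost is nondecreasing in $\sigma(x)$. It is 0 at $p$ and 1 at every leg other than $a$. If $a$ is a leg, it is also 1 at every folder above $a$.

Suppose that $a$ is a leg and that a tight potential puts $x$ at a folder $l>a$. Both new edges then have positive length, so every routing saturates them. From (2.2) and (3.1) we get:

**(5.2)** *The far end of a walk from $\{p\}$ has gate $l$. The far end of a walk from $\{\bar a\}$ has a gate $g$ such that $g\wedge l$ is a leg other than $a$.*

We call $g\wedge l$ the *type* of the second walk. If another tight potential puts $x$ at a leg $q\ne a$ of $l$, then (3.1) shows that the type is $q$. Statement (5.2) also holds if the two terminals are attached to different nodes, each with base $p$ and placed at $l$.

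The next lemma moves both active and anchored nodes off the legs.

**Lemma 5.1.** *Let $N$ be balanced at $\sigma_0$, and suppose $\sigma_0$ minimizes $F_N$ over the potentials $\ge\sigma_0$. Let $X$ be empty, or consist of two nodes, each with two unit edges, whose positions under $\sigma_0$ have no common upper bound. Suppose that attaching to each node of $X$ an anchor of cost 1 at $\sigma_0$ gives a feasible network $N^+$ in which $\sigma_0$ is tight.*

*Then we can split some nodes, possibly joining the halves by a unit edge, and change the anchors of those nodes that $\sigma_0$ puts at legs, so that for some $\sigma\ge\sigma_0$:*

1. *$(N^+,\sigma)$ is good and has no active node at a leg;*
2. *$\sigma$ puts the nodes of $X$ at folders;*
3. *$\sigma_0$ is still tight, and each anchor has cost 1 at both $\sigma_0$ and $\sigma$.*

*Proof.* Start with $\sigma=\sigma_0$. We keep the anchor costs equal to 1 at $\sigma_0$ and $\sigma$, and maintain
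$$F_{N^+}(\sigma)=0,\qquad F_{N^+}\ge0\ \text{ below }\sigma,\qquad F_N\ge F_N(\sigma)\ \text{ above }\sigma.\tag{5.3}$$
Since anchor costs are nondecreasing, (5.3) and Lemma 2.4 imply that $N^+$ is feasible. None of the following steps changes $F_{N^+}(\sigma_0)$.

*Raising.* Suppose some $\sigma'>\sigma$ has $F_N(\sigma')=F_N(\sigma)$. Whenever a node $x\in X$ moves from a leg to a folder, change its anchor to a leg of $\sigma'(x)$ at $o(x)$ other than $\sigma(x)$. This does not affect (5.3), so $N^+$ is still feasible, and now $\sigma'$ is tight. Replace $\sigma$ by $\sigma'$.

*Splitting.* Suppose raising is impossible and a node $z$ with four edges in $N$ is at a leg $q$. Choose a fork $\tau$ at $z$ by applying Lemma 4.7 to $N^+$.

Let $\sigma'\ge\sigma$ be a potential of $N^\tau$ with $u\ne v$, say with $u>q$. Putting both halves at $u$ gives a potential of $N$ strictly above $\sigma$. By (3.2), its value is at least $F_N(\sigma)+2$. Hence
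$$F^\tau(\sigma')\ge F_N(\sigma)+2-2d(u,v).$$
Here $d(u,v)\le2$, with equality only if $u$ and $v$ are both folders.

If $F^\tau\ge F_N(\sigma)$ above $\sigma$, replace $N$ by $N^\tau$. Otherwise, by parity, some $\sigma'\ge\sigma$ puts both halves at folders and has $F^\tau(\sigma')=F_N(\sigma)-2$. Then replace $N$ by $N^\tau_1$ and raise to $\sigma'$. In both cases (5.3) persists, and $N$ is balanced at the resulting $\sigma$.

Repeat these steps until neither applies. This happens after finitely many steps. Then every node at a leg has two edges in $N$, and it remains to prove (2).

Suppose $y\in X$ is at a leg $q$ with ends $p=o(y)$ and $p'$. Let $Y$ be the component containing $y$ in the subgraph induced by the nodes at $q$. It contains no other node of $X$, and either zero or two edges of $N$ leave it. So the edges of $N^+$ leaving $Y$ have total capacity 1 or 3. They all have positive length, so they are saturated.

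Label each of these edges by a neighbor of $q$ in $\Gamma$ that is closer to the outer end of the edge. Use the label $p$ for the anchor edges. No label is a folder, since moving $Y$ to that folder would not increase $F_N$, and raising is impossible. So every label is $p$ or $p'$.

A $\sigma$-geodesic walk enters and leaves $Y$ by edges with different labels. Hence the two labels carry equal capacity. The capacity labeled $p'$ is an integer, so the total is even, a contradiction. □

### 5.3 Proof of (II)

If an active node is at a leg, apply Lemma 5.1 with $X=\emptyset$ and $\sigma_0=\rho$. Otherwise, by Lemma 4.5, an active node $z$ at a vertex $p$ has an unblocked fork $\tau$ with $\beta(\tau)\le1$. Two cases are immediate.

- If $\beta(\tau)=0$, pass to $(N^\tau,\rho)$.
- If some $\sigma\ge\rho$ puts $x,y$ at distinct folders and has $F^\tau(\sigma)=-d(u,v)$, pass to $(N^\tau_1,\sigma)$.

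Assume that neither holds. Above $\rho$, the function $F^\tau$ is even and at least $-d(u,v)\ge-4$. The value $-4$ would require two distinct folders, so it does not occur. By Lemma 4.4, the minimum of $F^\tau$ above $\rho$ is therefore $-2$.

Let $\sigma_0\ge\rho$ be a minimal potential attaining $-2$, and let $(u,v)$ be its pair. Then $d(u,v)\ge2$. Since $\tau$ is unblocked, $u$ and $v$ have no common upper bound. If both are folders, then $d(u,v)\ne2$ by our assumption, so $u\wedge v=p$.

**(5.4)** *Attach to $N^\tau$ two anchors, each at $x$ or $y$ and each of cost 1 at $\sigma_0$. The resulting network is feasible, and $\rho$ and $\sigma_0$ are tight.*

Indeed, its function $F$ vanishes at $\rho$ and $\sigma_0$. Above $\sigma_0$ it is nonnegative because costs are nondecreasing. For $\rho\le\sigma<\sigma_0$ we have $F^\tau(\sigma)\ge0$ by minimality and parity. So $F\ge0$ above $\rho$ by Lemma 2.4. Below $\rho$ we have $F=F_N\ge0$. A second use of Lemma 2.4 proves (5.4).

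Let $l\in L_p$ be a folder and let $q\in L_p$ be a leg with $q\not\le l$. By (2.1), at most one leg of $l$ at $p$ has a common upper bound with $q$. Let $\pi(l,q)$ be this leg if it exists, and any leg of $l$ at $p$ otherwise.

**Step 1: choosing the anchors.** We construct a good pair with fewer active nodes and with one anchor for each of $x$ and $y$. In every simple routing, their types $q_x,q_y$ will have no common upper bound.

*Case 1: one of $u,v$, say $u$, is a leg.* Attach the anchor $p$ at $x$. At $y$, attach the anchor $p$ if $v$ is a leg, and the anchor $\pi(v,u)$ if $v$ is a folder. By (5.4), Lemma 5.1 applies to $N^\tau$ with $X=\{x,y\}$. It gives a good pair with fewer active nodes.

Since $\sigma_0$ remains tight, $q_x=u$. If $v$ is a leg, then $q_y=v$. Otherwise $q_y$ is a leg of $v$ other than $\pi(v,u)$. In both cases $q_x$ and $q_y$ have no common upper bound.

*Case 2: $u$ and $v$ are folders.* Here we fix $q_x$ by reserving the beginning of its path. Choose a leg $a$ of $u$ at $p$. Let $N_x$ be $N^\tau$ with the anchor $a$ attached at $x$ by unit edges, which amounts to attaching it twice. By (5.4), $(N_x,\rho)$ is good and $\sigma_0$ is tight.

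Let $U$ be the set of nodes placed at $p$ by $\rho$ and at $u$ by $\sigma_0$. By Lemma 4.6, all nodes of $U$ with four edges can be split, one after another. Hence $N_x$ has a routing $f_x$ in which the whole unit of flow from $\{\bar a\}$ follows a single trail $Q$ from $x$ inside $U$, and then leaves $U$ by a single edge $e$. By (5.2), $e$ is not an anchor edge. Subdivide $e$ by a new node $w\in U$, extend $Q$ to $w$, and keep the name $e$ for the outer part.

Consider any walk from $\{\bar a\}$ that leaves $U$ by $e$ and is geodesic for $o$, $\rho$ and $\sigma_0$. Let $t$ be its far end. We claim that $g_t\ge b$ for some $b\ne p$ that depends only on $e$.

- If $e$ ends at a terminal, take its gate for $b$.
- If $e$ ends at a node $w'$ with $\rho(w')\ne p$, take the gate of $\{\rho(w')\}$. It lies on a shortest path from $p$ to $R_t$, so $b\le g_t$.
- If $\rho(w')=p$, take $b=\sigma_0(w')\ne u$. Since $\delta_t(u)=0$, we have $-r(b)\le\delta_t(b)=-d(u,b)\le-r(b)$. So $b\le g_t$ and $r(b)>0$.

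By (2.1), all such walks have the same type $q_x=g_t\wedge u$. Also $q_x\not\le v$, because $u\wedge v=p$. Let $N_y$ be $N^\tau$, with $e$ subdivided as above, together with the anchor $\pi(v,q_x)$ attached at $y$ by unit edges. By (5.4), it has a routing $f_y$.

Now form $N^*$ from the subdivided $N^\tau$:

- lower the capacities on $Q$ to $1/2$;
- attach $\{p\}$ to $x$ and $\{\bar a\}$ to $w$, by edges of capacity $1/2$;
- attach the anchor $\pi(v,q_x)$ at $y$.

Cut $Q$ out of the walks of $f_x$ that start at $\{\bar a\}$, and average the result with $f_y$. This gives a routing of $N^*$. The edges of $Q$ have length zero under $o$, $\rho$ and $\sigma_0$, so $\rho$ and $\sigma_0$ are tight. All inner degrees are integers, and the inner ends of the new edges of capacity $1/2$ are at folders under $\sigma_0$. So $(N^*,\sigma_0)$ is good and has fewer active nodes.

The edge $e$ has positive length under $\rho$ or $\sigma_0$, so every routing of $N^*$ saturates it. The other two edges at $w$ have capacity $1/2$. Hence, in a simple routing, all flow from $\{\bar a\}$ continues along $e$ and has type $q_x$. By (5.2), $q_y\ne\pi(v,q_x)$, so $q_x$ and $q_y$ have no common upper bound.

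**Step 2: removing the anchors.** Take a half-integral simple routing of the network from Step 1. Each of the four anchor terminals starts exactly one path, of weight $1/2$. By (5.2), the far ends have gates $l_x,h_x$ for the anchor of $x$, and $l_y,h_y$ for that of $y$. Here $l_x,l_y$ are folders, and
$$l_x\wedge h_x=q_x,\qquad l_y\wedge h_y=q_y.$$
The gate of an anchor terminal is $p$ or the leg that defines its anchor. Such a leg differs from both $q_x$ and $q_y$, by (5.2) and because $q_x,q_y$ have no common upper bound. So none of the four paths joins two anchor terminals.

Say that two gates *conflict* if their meet is not $p$. Suppose $g\in\{l_x,h_x\}$ conflicts with $l_y$. Since $g\ge q_x$, we have $g\not\ge q_y$. So $g\wedge l_y$ is a leg other than $h_y\wedge l_y$, and (2.1) gives $g\wedge h_y=p$. The same holds with $x$ and $y$ interchanged. Thus the conflicts between $\{l_x,h_x\}$ and $\{l_y,h_y\}$ form a matching, and one of the two perfect matchings between these pairs has no conflict.

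Delete the anchor terminals. In Case 1, undo the splittings of Lemma 5.1. In Case 2, extend the path that starts at $w$ back to $x$, using the capacity reserved on $Q$, and undo the subdivision. Merge $x$ and $y$, and join the four paths at $z$ according to the matching without conflict. By Lemma 2.2, both new walks are $o$-geodesic. The flow on edges of positive $d^o$-length is unchanged. We have obtained a half-integral routing of $N$. □

### 5.4 Proof of (III)

Fix a simple routing, and number the edges at each active node $z$ as in Lemma 4.3. Replace $z$ by nodes $z_1,\dots,z_4$ with the same base and potential, attach $e_i$ to $z_i$, and join $z_1,z_2,z_3$ by a triangle of capacity $1/2$. The routing survives. Double all capacities and pass to parallel unit edges. The resulting network $M$ is feasible, has even inner degrees, and has $\rho$ as a tight potential. It suffices to find an integral routing of $M$. We split its nodes in three rounds.

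First consider the nodes of $N$ that have two edges and are not at folders. They form paths and cycles, which are doubled in $M$. Split each of these into two parallel copies, and send half of its flow along each copy.

Next consider $z_i$ with $i\le3$. Let $\tau_i$ be the fork that separates the two copies of $e_i$ from the two triangle edges. Take a potential, with pair $(u,v)$, that blocks the fork of $N$ pairing $e_i$ with $e_4$, where $u$ is on the side of $e_i$. In $M^{\tau_i}$, put $z_4$ and the half of $z_i$ carrying $e_i$ at $u$. Put the other pieces of $z$ at $v$, and let every other node inherit its position from the blocking potential. This potential has value at most $-4$. So $\beta(\tau_i)=2$, and the potential is a witness with a diagonal pair. By Lemma 4.2, $z_i$ has a splittable fork. The argument is unaffected by earlier splittings, so all these nodes can be split.

Now every inner node that is not at a folder has two unit edges. Apply the degree reduction to the nodes at folders. Then $(M,o)$ is good, and the tight potential $\rho$ puts every node with four edges at a folder. By Lemma 4.6, these nodes can be split one after another.

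The final network is a disjoint union of cycles and terminal-to-terminal paths, all with unit edges. Take any simple routing and raise the weight of each of its paths to 1. This is an integral routing. Hence (III) holds, and the proof of Theorem 1.2 is complete. □

## References

[1] V. Chepoi, Graphs of some CAT(0) complexes, *Advances in Applied Mathematics* **24** (2000), 125–179.

[2] A. Frank, Packing paths, circuits, and cuts – a survey, in: *Paths, Flows, and VLSI-Layout*, Springer, Berlin, 1990, 47–100.

[3] H. Hirai, Tight spans of distances and the dual fractionality of undirected multiflow problems, *Journal of Combinatorial Theory, Series B* **99** (2009), 843–868.

[4] H. Hirai, Folder complexes and multiflow combinatorial dualities, *SIAM Journal on Discrete Mathematics* **25** (2011), 1119–1143.

[5] H. Hirai, Bounded fractionality of the multiflow feasibility problem for demand graph $K_3+K_3$ and related maximization problems, RIMS Preprint 1645, 2008.

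[6] H. Hirai, The maximum multiflow problems with bounded fractionality, *Mathematics of Operations Research* **39** (2014), 60–104. Statement numbers follow the version of January 2012, whose Sections 2 and 4.1 also restate the results quoted here from [4].

[7] A. V. Karzanov, Polyhedra related to undirected multicommodity flows, *Linear Algebra and its Applications* **114/115** (1989), 293–328.

[8] A. V. Karzanov, Undirected multiflow problems and related topics – some recent developments and results, in: *Proceedings of the International Congress of Mathematicians (Kyoto), Volume II*, 1991, 1561–1571.

[9] A. V. Karzanov, Metrics with finite sets of primitive extensions, *Annals of Combinatorics* **2** (1998), 211–241.

[10] A. V. Karzanov and Y. G. Manoussakis, Minimum $(2,r)$-metrics and integer multiflows, *European Journal of Combinatorics* **17** (1996), 223–232.

[11] S. Liu, Z. Li and B. Li, A transcript inequality and a contraction bound for undirected multiple-unicast networks, arXiv:2612.30597, 2026.
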